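# The Exact Price of Regular Updates in Differentially-Private Collaborative Online Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study agents that receive samples continuously and help each other estimate their means through differentially private messages. Yakimenka et al. require an accurate estimate at every time, and show that collaboration eventually beats local estimation. We determine how small the error can be made in the high-privacy, many-agent regime, over the period in which the gain from collaboration builds up. For data in $[0,1]$, an agent with $n$ peers of equal mean can reach mean squared error $(1+o(1))/(n\epsilon^2t^2)$ at one time $t$ fixed in advance. We prove that being accurate at all times costs exactly a further factor
$$\min_{r>1}\frac{2\ln r}{(1-1/r)^2}=4.9108\ldots$$
The lower bound covers nonlinear and interactive $(\epsilon,\delta)$-private protocols with $\delta=o(\epsilon^2)$. It is attained with $\delta=0$ and unknown classes, by releasing noisy sums over randomly shifted blocks that grow by the factor $3.5128\ldots$ The main tool is a sharp inequality for sums of bounded martingales that start at different times.

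## I. Introduction

Collaborative learning lets agents with similar data reach a given accuracy sooner than they could alone. A basic online version is the personalized mean estimation problem of Asadi et al. [2], later extended to large networks in [3]. Each agent estimates the mean of its own data stream, and agents with equal means form a class that has to be discovered.

Yakimenka et al. [1] added differential privacy (DP) [5] to this problem, and a version on graphs followed in [4]. The two release mechanisms of [1], PM-I and PM-II, are adapted from private counting [6], [7]. The main theorem of [1] states that collaboration is eventually better than the local approach. Its lower benchmark is the ideal performance with public data, which does not depend on the privacy level.

The model of [1] asks for regular updates, which rules out waiting for the last time step and releasing one noisy mean. This creates a conflict. Privacy budget spent on a sample now improves the current estimate, but the same budget would be worth more later, as part of a larger sum. In this paper, we compute the cost of this conflict.

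Earlier work gives its order of magnitude. George et al. [11] match single-release bounds for continual mean estimation up to logarithmic factors. Geometrically growing batches, familiar from private bandits [13], lose only a constant factor. Kalinin et al. [12] design Gaussian matrix mechanisms for running means and prove lower bounds within that class. Jacobsen et al. [14] optimize the competitive ratio of a batch schedule for private sequential testing. The lower bounds for continual counting [8]–[10] concern the prefix sums of worst-case streams, and do not apply to a population mean. We are not aware of an earlier determination of the constant under pure DP, or of a proof that batching is optimal among all mechanisms.

We obtain three results.

- We prove a nonasymptotic lower bound for interactive $(\epsilon,\delta)$-DP protocols. Asymptotically, it exceeds the fixed-deadline optimum by the factor $4.9108\ldots$ (Theorem 1).
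- We give an $(\epsilon,0)$-DP algorithm that attains this factor with one query per time step, without knowing the classes, the variances, or the horizon (Theorem 2).
- We prove the sharp martingale inequality behind the lower bound (Theorem 3). Second-moment bounds on the likelihood ratios cannot give its constant (Remark 1).

Several ingredients are borrowed. Randomly shifted geometric schedules are classical in online search [15]. Combining Fisher information with the van Trees inequality is an established method in private estimation [16], [17]. Proving a martingale inequality through a concave majorant goes back to Burkholder [18] and to Aumann and Maschler [19]. The new part is the potential function of Appendix A and the analysis of its concave envelope.

## II. Preliminaries

### A. Notation

We write $[M]=\{1,\dots,M\}$, $x_+=\max(x,0)$, and $\|X\|_2=(\mathbb E X^2)^{1/2}$. Define
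$$c\triangleq\max_{0<d<1}\frac{d^2}{-\ln(1-d)}. \tag{1}$$

The maximizer $d_\star$ is unique. Indeed, $-c\ln(1-d)-d^2$ is nonnegative and vanishes at $0$, and its derivative vanishes only where $2d(1-d)=c$. By Rolle's theorem it has just one zero in $(0,1)$, namely the larger root of this quadratic. Hence
$$c=2d_\star(1-d_\star)=0.40726\ldots,\qquad d_\star=0.71533\ldots,\qquad r\triangleq\frac1{1-d_\star}=3.5128\ldots$$
The constant in the abstract is $2/c$.

### B. System Model (Problem Formulation)

There are $M$ agents. At time $t=1,2,\dots$, agent $b$ receives $X_b^{(t)}\sim\mathcal D_b$, where $\mathcal D_b$ is an unknown distribution on $[0,1]$ with mean $\mu_b$. All samples are independent. For a range of width $2L$, as in [1], all squared errors scale by $4L^2$.

Fix an agent $a$ with class $\mathcal C_a=\{b:\mu_b=\mu_a\}$. Its *peers* are the $n=|\mathcal C_a|-1\ge1$ other members of the class. An *instance* is a choice of distributions in which $a$ has $n$ peers and $|\mu_b-\mu_a|\ge\Delta$ for all $b\notin\mathcal C_a$. Here $\Delta\in(0,1/4]$ is a fixed constant.

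A *protocol* generates a transcript with a bounded number of messages per time step. The sender of each message is determined by the earlier messages. Its content is a function of those messages, the sender's samples so far, and the sender's private randomness. At time $t$, agent $a$ computes an estimate $\mu_a^{(t)}$ from the transcript and its own samples and randomness. Its error is
$$e_t\triangleq\mathbb E\big[(\mu_a^{(t)}-\mu_a)^2\big].$$

The model of [1] is the special case in which the transcript consists of one query by $a$ and one reply per step. Broadcasting and relaying within the transcript are also allowed. Hidden exchanges that influence the transcript, as in secure aggregation, are not.

We study time windows $[t_0,t_1]$ in the following regime, where $\alpha\in(0,1)$ is fixed:
$$\epsilon\to0,\quad \delta=o(\epsilon^2),\quad M\le\epsilon^{-\alpha},\quad n\epsilon^2t_0\to\infty,\quad \epsilon^2t_1\to0,\quad t_1/t_0\to\infty. \tag{R}$$
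These conditions imply $n\to\infty$. The window lies between $1/(n\epsilon^2)$ and $1/\epsilon^2$. At these two times, $1/(n\epsilon^2t^2)$ meets the local rate $1/t$ and the ideal rate $1/(nt)$, respectively. It is therefore the period in which the speed-up grows from order $1$ to order $n$.

### C. Differential Privacy

**Definition 1.** A protocol is $(\epsilon,\delta)$-DP if, for any two data sets that differ in one sample of one agent $b\ne a$, the corresponding transcripts $\Pi,\Pi'$ satisfy
$$\Pr[\Pi\in\mathcal S]\le \mathrm e^\epsilon\Pr[\Pi'\in\mathcal S]+\delta$$
for every measurable set $\mathcal S$.

### D. Mathematical Tools

**Lemma 1** (van Trees inequality [20]). Suppose an observation has a density that is a polynomial in $\theta$ of bounded degree, with Fisher information $I(\theta)$. Let $q$ be a continuously differentiable prior density on a compact interval that vanishes at both endpoints. Then every estimator satisfies
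$$\mathbb E(\hat\theta-\theta)^2\ge\Big(\int I q+\int (q')^2/q\Big)^{-1}.$$

**Lemma 2** (mean central limit theorem [21]). Let $D$ be a sum of independent centered random variables bounded by $1$ in absolute value. Let $G$ be a centered Gaussian of the same variance. Then $|\mathbb E f(D)-\mathbb E f(G)|\le1$ for every $1$-Lipschitz function $f$.

## III. Our Approach

### A. Privacy Mechanism

Agent $b$ draws a public shift $\Theta_b$ uniformly from $[0,1)$, independently of everything else. It sets $\tau_{-1}=0$ and $\tau_k=\lfloor r^{k+\Theta_b}\rfloor$ for $k\ge0$. Its $k$-th block consists of the samples with indices in $(\tau_{k-1},\tau_k]$, and has length $\ell_{b,k}=\tau_k-\tau_{k-1}$. When the block is complete, the agent computes
$$Y_{b,k}=\frac1{\ell_{b,k}}\Big(\sum_{j=\tau_{k-1}+1}^{\tau_k}X_b^{(j)}+Z_{b,k}\Big),$$
where the $Z_{b,k}$ are independent Laplace variables of scale $1/\epsilon$. It answers a query with the completed values $Y_{b,k}$ that the querying agent has not yet received.

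As in PM-I, every sample enters one noisy sum. The difference is that the blocks are not tied to the query times.

### B. Decision Rule

At time $t$, call a block *available* if it ends by time $t-M$. With round-robin queries, agent $a$ has received every available block. Let $Y_b^{\rm last}$ be the value of the last available block of $b$, and let $\bar X_a^{(t)}$ be the sample mean of $a$. Agent $a$ accepts $b$ if
$$|\bar X_a^{(t)}-Y_b^{\rm last}|\le(\epsilon t)^{-1/2}. \tag{2}$$
An agent with no available block is not accepted.

### C. Algorithm

**Algorithm 1** (agent $a$ at time $t$).

1. Receive $X_a^{(t)}$ and update $\bar X_a^{(t)}$.
2. Query the next agent in round-robin order.
3. Determine the accepted agents by (2). If there are none, output $\bar X_a^{(t)}$.
4. Otherwise, find a minimizer $x$ of $\sum\ell_{b,k}|Y_{b,k}-x|$, where the sum runs over the available blocks of the accepted agents. Output $x$ clipped to $[0,1]$.

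Step 4 uses a weighted median because linear averaging loses a factor $2$ under Laplace noise.

**Lemma 3.** Algorithm 1 is $(\epsilon,0)$-DP over an infinite horizon, even if all other agents pool the replies they receive.

*Proof:* Changing one sample changes one block sum by at most $1$. Thus $(Y_{b,k})_{k\ge0}$ is an instance of the Laplace mechanism [5]. All replies of $b$ are functions of this sequence and of $\Theta_b$, and the queries do not depend on the data. ∎

## IV. Performance Analysis

We first give the benchmark with a fixed deadline, then the lower bound, and then the performance of Algorithm 1. All infima are over $(\epsilon,\delta)$-DP protocols and all suprema are over instances.

### A. Fixed Deadline

**Proposition 1.** Assume (R), and let a single time $t\in[t_0,t_1]$ be known to the protocol. Then $\inf\sup n\epsilon^2t^2e_t\to1$.

*Proof:* See the last paragraphs of Appendices B and C. ∎

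### B. Lower Bound

The next theorem does not assume (R), and it holds even if the classes are known.

**Theorem 1.** Let $1\le t_0<t_1$ be integers, and put $H=\sum_{t=t_0}^{t_1}1/t$ and $\eta=\sqrt{8\delta}/\epsilon$. For every $(\epsilon,\delta)$-DP protocol there is an instance on which
$$\frac1H\sum_{t=t_0}^{t_1}\frac1t\cdot n(\mathrm e^\epsilon-1)^2t^2e_t\ \ge\ \Big(\frac c2+\frac{13}{\ln(t_1/t_0)}+6\eta+9\eta^2+\frac{164}{n\epsilon^2t_0}\Big)^{-1}.$$

*Proof:* See Appendix B. ∎

The theorem bounds an average over logarithmic time, and hence also the worst time. Its proof uses the same prior for all members of the class. It therefore also holds for the error averaged over the class, which is the criterion of [1] when there is one class.

### C. Convergence of Algorithm 1

**Theorem 2.** Under (R), Algorithm 1 satisfies
$$e_t\le\frac{2/c+o(1)}{n\epsilon^2t^2},$$
uniformly over instances and over $t\in[t_0,t_1]$.

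*Proof:* See Appendix C. ∎

Theorems 1 and 2 together give our main result.

**Corollary 1.** Under (R),
$$\inf\ \sup\ \max_{t_0\le t\le t_1}n\epsilon^2t^2e_t\ \longrightarrow\ \frac2c=4.9108\ldots$$

### D. The Martingale Inequality

Let $S_j(t)$ be the normalized evidence about sample $j$ contained in the transcript at time $t$. It is a martingale in $t$, it is zero before the sample arrives, and pure DP keeps it bounded. The Fisher information about the mean is proportional to the second moment of $\sum_jS_j(t)$. The lower bound thus reduces to the following statement.

**Theorem 3.** Let $(S_j(t))_{t=0}^T$, $j\in[T]$, be martingales in a common filtration, with $|S_j(t)|\le1$ and $S_j(t)=0$ for $t<j$. Put $N_t=\sum_{j\le t}S_j(t)$. Then, for every $m\ge1$,
$$\sum_{t=1}^T\frac{\mathbb E(N_t-N_{t-1})^2}{(m+t)^2}\le c\ln\frac{m+T}{m}+\frac1m. \tag{3}$$
The constant $c$ is best possible.

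*Proof:* See Appendix A. ∎

**Remark 1.** The theorem fails if $|S_j(t)|\le1$ is weakened to $\mathbb ES_j(t)^2\le1$. Take $S_j(t)=j\sum_{s=j}^t(s^{-2}-(s+1)^{-2})^{1/2}\zeta_s$ with independent fair signs $\zeta_s$. Then $\mathbb E(N_t-N_{t-1})^2\sim t/2$, so the left side of (3) grows like $\frac12\ln T$.

### E. Comparison With Other Mechanisms

Consider the mechanisms of [1] under (R), with Laplace noise, round-robin queries, last-release weights, known classes, and a fixed positive data variance. We use the variance formulas in [1, App. A].

- PM-I has noise variance about $2/(\epsilon^2Mt)$ per peer. Since $nM\epsilon^2\to0$, its speed-up over the local approach tends to $1$.
- PM-II, calibrated to an overall privacy level $\epsilon$, has noise variance $\Omega(\ln^2(1/\epsilon)/(\epsilon t)^2)$ per peer.

In both cases $n\epsilon^2t^2e_t\to\infty$.

Both the growth ratio and the random shifts matter. The precision of the weighted median is $J=\epsilon^2\sum\ell_{b,k}^2$ (Appendix C). With ratio $\varrho$ and independent shifts, $n\epsilon^2t^2/J$ tends to $2\ln\varrho/(1-1/\varrho)^2$, which is $5.545\ldots$ for doubling. With a common shift, its value just before a release tends to $\varrho^2(\varrho+1)/(\varrho-1)$, which exceeds $11$ for every $\varrho>1$.

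## V. Conclusion

In regime (R), regular updates multiply the optimal mean squared error by exactly $4.9108\ldots$ Spending each sample's whole budget once, on a randomly shifted geometric schedule, attains this factor. Correlated noise, gradual release, and interaction cannot lower it. We have not determined the optimal error curves for $t$ of order $1/\epsilon^2$, where sampling noise and privacy noise are comparable.

## Appendix A: Proof of Theorem 3

Throughout this appendix, let
$$\varphi(x)\triangleq\frac{|x|+4x^2}{5},\qquad x\in[-1,1].$$
We think of $\varphi(S_j(t))$ as the fraction of sample $j$ that has been used up. Note that $x^2\le\varphi(x)\le1$ and that $\varphi$ is $9/5$-Lipschitz.

### A. Two Elementary Inequalities

**Lemma 4.** For $u,v\in[-1,1]$,
$$1-\varphi\Big(\frac{u+v}2\Big)\ge\frac{|u-v|}2+\frac{2-\varphi(u)-\varphi(v)}5.$$

*Proof:* By symmetry, take $u=z+h$ and $v=z-h$ with $z\ge0$ and $0\le h\le1-z$. The right side increases in $h$, with slope at least $1-18/25$. At $h=1-z$ it equals
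$$1-z+\frac{1-\varphi(2z-1)}5\le1-z+\frac{4z(1-z)}5=1-\varphi(z).\qquad∎$$

**Lemma 5.** Let $d\in\mathbb R$, $k_1,k_2\in(0,1]$, and $g=\sqrt{k_1k_2}$. Suppose that
$$g\,\mathrm e^{-d^2/c}+\frac{1-g^2}5+d\le1. \tag{4}$$
Then, for all $x_1,x_2\in(0,1]$,
$$4d-\frac{8d^2}{x_1+x_2}\le\sum_{i=1}^2\frac c{k_i}\cdot\frac{1+4x_i}5. \tag{5}$$

*Proof:* The claim is trivial for $d\le0$. Put $s=x_1+x_2\in(0,2]$. Since $k_i\le1$, inequality (5) holds whenever
$$\Lambda(s)\triangleq4d-\frac{8d^2}s-\frac{c(2+4s)}5\le0.$$
The numerical estimates below use only $0.4072<c<0.4073$.

*Case 1: $0<d\le1/5$.* We have $8d^2/s+4cs/5\ge2d\sqrt{32c/5}\ge3.2\,d$. Hence $\Lambda(s)\le0.8\,d-0.4\,c<0$.

*Case 2: $d\ge d_\star$.* Here $\Lambda'(s)\ge2d^2-4c/5>0$. Hence $\Lambda(s)\le\Lambda(2)=4d(1-d)-2c\le0$.

*Case 3: $1/5<d<d_\star$.* We first show that $g<2c$. The left side of (4) is concave in $g$, so it suffices to show that it exceeds $1$ at $g=1$ and at $g=2c$.

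At $g=1$, this says that $d^2<-c\ln(1-d)$. That holds because the maximizer in (1) is unique.

At $g=2c$, the left side is $f(d)+(1-4c^2)/5$, where $f(d)=2c\,\mathrm e^{-d^2/c}+d$ and $(1-4c^2)/5>0.067$. We have $f'(d)=1-4d\,\mathrm e^{-d^2/c}$. The function $4d\,\mathrm e^{-d^2/c}$ is unimodal on $(0,\infty)$ and exceeds $1.003$ at $d=0.59$. So $f'$ is negative exactly on an interval whose right endpoint $d_1$ exceeds $0.59$. The minimum of $f$ on $[1/5,\infty)$ is therefore attained at $1/5$ or at $d_1$. Now
$$f(1/5)>0.938,\qquad f(d_1)=d_1+\frac c{2d_1}\ge0.59+\frac c{1.18}>0.935,$$
where we used $f'(d_1)=0$ and the fact that $d+c/(2d)$ increases for $d\ge0.59$. Since $0.935+0.067>1$, we conclude that $g<2c$.

Put $q_i=c/k_i\ge c$. Then $q_1+q_2\ge2c/g>1$. The left side of (5) is at most $s/2$, by maximizing over $d$. It remains to show that
$$\sum_i q_i\frac{1+4x_i}5-\frac{x_1+x_2}2\ge0.$$
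This expression is affine in $(x_1,x_2)$, so we check the corners of $[0,1]^2$. It is positive at $(0,0)$ and at $(1,1)$. At $(1,0)$ it equals
$$\frac{4q_1}5+\frac{q_1+q_2}5-\frac12\ge\frac{4c+1}5-\frac12>0,$$
and the corner $(0,1)$ is symmetric. ∎

### B. The Potential Function

Let $W_t=(m+t)^{-2}$. For $z\in[-1,1]^t$, define
$$N(z)=\sum_jz_j,\qquad K(z)=m+\sum_j\varphi(z_j),\qquad F_t(z)=W_tN(z)^2-c\ln K(z).$$
Let $V_t$ be the concave envelope of $F_t$:
$$V_t(z)=\max\big\{\mathbb EF_t(Z):\ Z\in[-1,1]^t\text{ takes finitely many values},\ \mathbb EZ=z\big\}.$$
The graph of $F_t$ is compact, and so is its convex hull. Hence the maximum is attained, and $V_t$ is concave and upper semicontinuous. Also $V_t\ge F_t$ and $V_0=-c\ln m$.

**Lemma 6.** For $t\ge1$ and $z\in[-1,1]^{t-1}$,
$$V_t(z,0)-W_tN(z)^2\le V_{t-1}(z)-W_{t-1}N(z)^2+W_t.$$

*Proof:* Let $(Z,X)$ attain the maximum defining $V_t(z,0)$, where $X$ is the last coordinate. Thus $\mathbb EZ=z$ and $\mathbb EX=0$. Put $\nu=m+t$ and
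$$Y=\frac{N(Z,X)-N(z)}\nu,\qquad \kappa=\frac{K(Z,X)}\nu\in(0,1].$$
Then $\mathbb EY=0$ and $\mathbb EY^2\le1$.

*Step 1: Reduction.* Using $Z$ as a candidate for $V_{t-1}(z)$, we have
$$V_t(z,0)-W_tN(z)^2=\mathbb EY^2-c\,\mathbb E\ln K(Z,X),$$
$$V_{t-1}(z)-W_{t-1}N(z)^2\ge\mathbb E\frac{(\nu Y-X)^2}{(\nu-1)^2}-c\,\mathbb E\ln K(Z).$$
The inequality $A^2\ge2AB-B^2$, with $A=(\nu Y-X)/(\nu-1)$ and $B=(\nu-1)Y/\nu$, gives
$$Y^2-\frac{(\nu Y-X)^2}{(\nu-1)^2}\le\frac{2XY-2Y^2}\nu+\frac{Y^2}{\nu^2}.$$
Moreover, $\ln K(Z,X)-\ln K(Z)\ge\varphi(X)/(\nu\kappa)$. It therefore suffices to prove
$$\mathbb E\Big[2XY-2Y^2-\frac c\kappa\varphi(X)\Big]\le0. \tag{6}$$

*Step 2: Any two atoms satisfy (4).* Let $w^i$ be the atoms of $(Z,X)$, with probabilities $p_i>0$. Let $x_i,y_i,k_i$ be the corresponding values of $X,Y,\kappa$. Fix $i\ne j$, and put
$$\bar w=\frac{w^i+w^j}2,\qquad \bar k=\frac{K(\bar w)}\nu,\qquad d=\frac{y_i-y_j}2,\qquad g=\sqrt{k_ik_j}.$$
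Moving equal amounts of probability from $w^i$ and $w^j$ to $\bar w$ preserves the mean. By optimality, $F_t(\bar w)\le\frac12(F_t(w^i)+F_t(w^j))$. This rearranges to
$$g\,\mathrm e^{-d^2/c}\le\bar k.$$
Summing Lemma 4 over the coordinates and dividing by $\nu$ gives
$$1-\bar k\ge d+\frac{2-k_i-k_j}5\ge d+\frac{1-g^2}5,$$
where the last step uses $(1-k_i)(1-k_j)\ge0$. These two displays give (4).

*Step 3: Pairing.* Let $A_i=2x_iy_i-2y_i^2-c\varphi(x_i)/k_i$, so that (6) reads $\sum_ip_iA_i\le0$. Atoms with $x_i=0$ have $A_i\le0$. If there are other atoms, then $\mathbb EX=0$ gives
$$\sigma\triangleq\sum_{x_i>0}p_ix_i=\sum_{x_j<0}p_j|x_j|>0,$$
and
$$\sum_{x_i\ne0}p_iA_i=\frac1\sigma\sum_{x_i>0>x_j}p_ip_j|x_ix_j|\Big(\frac{A_i}{|x_i|}+\frac{A_j}{|x_j|}\Big).$$
For such a pair, the Cauchy–Schwarz inequality gives $y_i^2/|x_i|+y_j^2/|x_j|\ge4d^2/(|x_i|+|x_j|)$. Hence
$$\frac{A_i}{|x_i|}+\frac{A_j}{|x_j|}\le4d-\frac{8d^2}{|x_i|+|x_j|}-\sum_{l\in\{i,j\}}\frac c{k_l}\cdot\frac{1+4|x_l|}5.$$
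This is nonpositive by Step 2 and Lemma 5, which proves (6). ∎

### C. Completing the Proof

Let $S(t)=(S_1(t),\dots,S_t(t))$. Its conditional mean at time $t-1$ is $(S(t-1),0)$. In particular, $N_t$ is a martingale.

Put $\Omega_t=\mathbb E[V_t(S(t))-W_tN_t^2]$. Jensen's inequality and Lemma 6 give
$$\Omega_t+W_t\,\mathbb E(N_t-N_{t-1})^2\le\mathbb E\big[V_t(S(t-1),0)-W_tN_{t-1}^2\big]\le\Omega_{t-1}+W_t.$$
Now sum over $t$. Since $\Omega_0=-c\ln m$, $\Omega_T\ge-c\ln(m+T)$, and $\sum_{t\ge1}W_t\le1/m$, we obtain (3).

For sharpness, split time into blocks ending at $\lfloor r^k\rfloor$. At the end of each block, let all $S_j$ with $j$ in that block jump from $0$ to one common, fresh fair sign. The contribution of block $k$ to (3) tends to $d_\star^2$. There are $\ln T/\ln r+O(1)$ blocks, and $d_\star^2/\ln r=c$. ∎

## Appendix B: Proof of Theorem 1

### A. A Consequence of Theorem 3

Take $m=t_0$ and $T=t_1$. By summation by parts, the left side of (3) is at least $\sum_{t\le T}(W_t-W_{t+1})\mathbb EN_t^2$. By convexity,
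$$W_t-W_{t+1}\ge\frac2{(t+m+1)^3}\ge\frac2{t^3}-\frac{6(m+1)}{t^4}.$$
We also have $\mathbb EN_t^2\le t^2$ and $6(m+1)\sum_{t\ge m}t^{-2}\le24$. Therefore
$$\sum_{t=t_0}^{t_1}\frac{\mathbb EN_t^2}{t^3}\le\frac c2\ln\frac{t_1}{t_0}+13. \tag{7}$$

### B. Decomposing the Fisher Information

Let all agents in $\mathcal C_a$ have Bernoulli$(\theta)$ data with $\theta\in[1/4,3/4]$, and let all other samples be $0$. Let $\mathcal F_t$ be generated by the transcript up to time $t$. For $b\in\mathcal C_a$, define
$$U_{b,j}=\frac{X_b^{(j)}-\theta}{\theta(1-\theta)},\qquad A_{b,t}=\sum_{j\le t}U_{b,j},\qquad L_{b,t}=\mathbb E[A_{b,t}\mid\mathcal F_t].$$

The agents' inputs, meaning their samples and private randomness, are conditionally independent given the transcript. This follows by induction: given the earlier messages, the next message is a function of one agent's input only. Hence, for $b\ne b'$,
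$$\mathbb E[A_{b,t}L_{b',t}]=\mathbb E[L_{b,t}L_{b',t}]=\mathbb E[A_{b,t}A_{b',t}]=0.$$

What agent $a$ observes by time $t$ is obtained from finitely many Bernoulli samples through a kernel that does not depend on $\theta$. Its density is thus a polynomial in $\theta$, and its score is the conditional expectation of $\sum_bA_{b,t}$ given the observation. By conditional independence, this score is $A_{a,t}+\sum_{b\ne a}L_{b,t}$. So the Fisher information satisfies
$$I_t(\theta)\le\frac{16t}3+\sum_{b\in\mathcal C_a\setminus\{a\}}\mathbb EL_{b,t}^2. \tag{8}$$

### C. Using Privacy

Fix a peer $b$ and an index $j\le T$, and write $\bar\epsilon=\mathrm e^\epsilon-1$. Let $p_x$ be the density of the transcript up to time $T$ given $X_b^{(j)}=x$, and let $p=\theta p_1+(1-\theta)p_0$. Then
$$R_j\triangleq\mathbb E[U_{b,j}\mid\mathcal F_T]=\frac{p_1-p_0}p,\qquad|R_j|\le4.$$
Also $\mathbb E[R_j\mid\mathcal F_{j-1}]=0$, because the sample is independent of $\mathcal F_{j-1}$.

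Averaging Definition 1 over the other samples gives $\int(p_x-\mathrm e^\epsilon p_{1-x})_+\le\delta$ for $x=0,1$. Since $p\ge\min(p_0,p_1)$, it follows that $\mathbb E(|R_j|-\bar\epsilon)_+\le2\delta$. Hence $\mathbb E(|R_j|-\bar\epsilon)_+^2\le8\delta$.

Let $\xi_j$ be $R_j/\bar\epsilon$ clipped to $[-1,1]$, so that $\|\xi_j-R_j/\bar\epsilon\|_2\le\eta$. Then $B_j=\mathbb E[\xi_j\mid\mathcal F_{j-1}]$ satisfies $\|B_j\|_2\le\eta$. The variable
$$\xi_j'=\frac{\xi_j-B_j}{1+|B_j|}$$
lies in $[-1,1]$, has conditional mean zero given $\mathcal F_{j-1}$, and satisfies $|\xi_j'-\xi_j|\le2|B_j|$.

The martingales $S_j(t)=\mathbb E[\xi'_j\mid\mathcal F_t]$ therefore satisfy the hypotheses of Theorem 3. Their sum $N_{b,t}$ obeys $\|L_{b,t}/\bar\epsilon-N_{b,t}\|_2\le3\eta t$ and $|N_{b,t}|\le t$. Thus
$$\mathbb EL_{b,t}^2\le\bar\epsilon^2\big(\mathbb EN_{b,t}^2+(6\eta+9\eta^2)t^2\big). \tag{9}$$

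### D. From Information to Error

Give $\theta$ the prior $q(\theta)=4\cos^2(2\pi(\theta-\frac12))$ on $[1/4,3/4]$, for which $\int(q')^2/q=16\pi^2$. Let $\bar e_t$ and $\bar I_t$ be the prior averages of $e_t$ and $I_t$. By Lemma 1,
$$n\bar\epsilon^2t^2\bar e_t\ge\frac1{\gamma_t},\qquad\text{where }\gamma_t\triangleq\frac{\bar I_t+16\pi^2}{n\bar\epsilon^2t^2}.$$
Combine (7)–(9), using $H\ge\ln(t_1/t_0)$ and $16/3+16\pi^2<164$. This gives
$$\frac1H\sum_{t=t_0}^{t_1}\frac{\gamma_t}t\le\frac c2+\frac{13}{\ln(t_1/t_0)}+6\eta+9\eta^2+\frac{164}{n\epsilon^2t_0}.$$
By convexity of $x\mapsto1/x$, the bound of Theorem 1 holds on average over $\theta$. It therefore holds for some $\theta$. ∎

For the lower bound in Proposition 1, use $\mathbb EN_{b,t}^2\le t^2$ in (9). Under (R), this gives $\gamma_t\le1+o(1)$.

## Appendix C: Proof of Theorem 2

We argue along an arbitrary sequence of instances and times $t\in[t_0,t_1]$, which gives uniformity. Under (R),
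$$M=o(t),\qquad\epsilon\sqrt t\to0,\qquad\epsilon\sqrt n\to0,\qquad\epsilon t\ge\epsilon^{\alpha-1}\text{ eventually}.$$

Let $\tilde\mu$ be the unclipped weighted median computed from the true peers. Index their available blocks by $i$, with lengths $\ell_i$ and values $Y_i$. Put $\beta_i=\epsilon\ell_i$ and $J=\sum_i\beta_i^2$.

### A. The Block Lengths

If $k$ is the last available block of agent $b$, then $r^{k+\Theta_b}=(t-M+1)r^{-U}$ with $U$ uniform on $(0,1]$. Since $\ell_{b,l}=d_\star r^{l+\Theta_b}+O(1)$,
$$\sum_{l\le k}\ell_{b,l}^2=(1+o(1))\,\frac{d_\star^2\,t^2\,r^{-2U}}{1-r^{-2}}.$$
We have $\mathbb Er^{-2U}=(1-r^{-2})/(2\ln r)$, and the shifts are independent. Hence
$$\frac J{n\epsilon^2t^2}\to\frac{d_\star^2}{2\ln r}=\frac c2\quad\text{in probability}. \tag{10}$$
This ratio stays between two positive constants for all shifts. Each agent's last block has length $\Omega(t)$. It also carries more than half of that agent's weight, since $d_\star>1/2$.

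### B. The Weighted Median

We condition on arbitrary shifts and show that $J\,\mathbb E(\tilde\mu-\mu_a)^2\to1$. Let
$$\Psi(x)=\sum_i\beta_i\operatorname{sgn}(Y_i-\mu_a-x).$$
For fixed $x$, almost surely $\Psi(x)>0$ implies $\tilde\mu-\mu_a>x$, and $\Psi(x)<0$ implies $\tilde\mu-\mu_a<x$.

Let $D_i$ be the centered data sum of block $i$, and let $\psi(u)=\operatorname{sgn}(u)(1-\mathrm e^{-|u|})$. Integrating out the Laplace noise gives
$$g_i(x)\triangleq\mathbb E\operatorname{sgn}(Y_i-\mu_a-x)=\mathbb E\psi(\epsilon D_i-\beta_ix).$$
The function $\psi$ is odd and $1$-Lipschitz, so Lemma 2 gives $|g_i(0)|\le\epsilon$. Consequently,
$$|\mathbb E\Psi(0)|\le\epsilon^2nt=o(\sqrt J).$$
Since $\psi'(u)=\mathrm e^{-|u|}$ and $\mathbb E|D_i|\le\sqrt t$, Jensen's inequality gives
$$\beta_i\,\mathrm e^{-\epsilon\sqrt t-\epsilon t|x|}\le-g_i'(x)\le\beta_i. \tag{11}$$

Fix $z$ and take $x=z/\sqrt J$, so that $\epsilon t|x|=O(n^{-1/2})$. By (11), $\mathbb E\Psi(x)/\sqrt J\to-z$ and $\max_i|g_i(x)|\to0$. Thus $\operatorname{Var}\Psi(x)/J\to1$. The summands of $\Psi(x)/\sqrt J$ are independent and uniformly $O(n^{-1/2})$. By Lindeberg's theorem, $\Psi(x)/\sqrt J$ converges in law to $\mathcal N(-z,1)$. It follows that $Q\triangleq\sqrt J(\tilde\mu-\mu_a)$ converges in law to $\mathcal N(0,1)$.

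To obtain the second moment, let $z_{\max}=\sqrt J/(\epsilon t)$, which is of order $\sqrt n$. For $3\le z\le z_{\max}$, the exponential factor in (11) is eventually at least $1/3$. Hoeffding's inequality applied to $\Psi(\pm z/\sqrt J)$ then gives
$$\Pr[|Q|>z]\le2\,\mathrm e^{-(z/3-1)^2/2}.$$
By dominated convergence, $\mathbb E\min(Q^2,z_{\max}^2)\to1$.

The last blocks carry more than half of the total weight. Hence $|\tilde\mu-\mu_a|\le\max_b|Y_b^{\rm last}-\mu_a|$, where the maximum is over the peers. Each of these $n$ terms has fourth moment $O(t^{-2}+(\epsilon t)^{-4})=O((\epsilon t)^{-4})$. So $\mathbb EQ^4=O(n^3)$, and the Cauchy–Schwarz inequality gives
$$\mathbb E\big[Q^2;\,|Q|>z_{\max}\big]=O(n^{3/2})\,\mathrm e^{-\Omega(n)}\to0.$$
Thus $\mathbb EQ^2\to1$ uniformly in the shifts. Averaging over the shifts with (10) yields
$$n\epsilon^2t^2\,\mathbb E(\tilde\mu-\mu_a)^2\to2/c. \tag{12}$$

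### C. Unknown Classes

Eventually $(\epsilon t)^{-1/2}<\Delta/2$. A wrong decision about $b$ then requires
$$|\bar X_a^{(t)}-\mu_a|+|Y_b^{\rm last}-\mu_b|>(\epsilon t)^{-1/2}.$$
By Hoeffding's inequality and the Laplace tail, this event has probability at most $4\mathrm e^{-\Omega(1/\epsilon)}+\mathrm e^{-\Omega(\sqrt{\epsilon t})}$. Since $\epsilon t\ge\epsilon^{\alpha-1}$ and $M\le\epsilon^{-\alpha}$, the probability of any wrong decision is smaller than every power of $\epsilon$. It is therefore $o(1/(n\epsilon^2t^2))$.

If a decision is wrong, the squared error is at most $1$. Otherwise the output is $\tilde\mu$ clipped to $[0,1]$, and clipping cannot increase the error. Theorem 2 now follows from (12). ∎

For the upper bound in Proposition 1, let every agent use the single block $\{1,\dots,t-M\}$. Parts B and C apply unchanged, with $J=(1+o(1))n\epsilon^2t^2$.
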